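# Convolutional Networks Trained With Random Labels Learn Independent Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on random labels is known to pick up the covariance of its inputs. We prove that a convolutional network learns much more. We consider a ReLU convolutional layer and a linear head, trained together by gradient descent on one fixed set of random labels. With polynomially many patches per image, weight sharing averages the labels out, and every filter follows an explicit label-free flow that favors directions of high response variance. This holds for all centered patch distributions satisfying moment and density bounds. For white symmetric patches, the objective is the $\ell_1$ criterion of sparse coding. When patches are orthogonal mixtures of i.i.d. Gaussian scale mixtures, such as Laplace sources, we prove global convergence: after polynomially many steps, each filter points at the independent component nearest to its initialization. On a downstream task, the resulting filters are super-polynomially better features than Gaussian filters with the same covariance.

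## 1 Introduction

Over-parameterized networks can fit labels that carry no information about the inputs [2], and doing so can speed up later training [3, 4]. Maennel et al. [1] asked what is learned in this process. They proved that, for Gaussian inputs, the covariance of the first-layer weights is aligned with the covariance of the data. In their experiments, filters sampled from a Gaussian with the learned covariance reproduced most of the benefit of pre-training.

There are two reasons to look further. First, a covariance does not say where any individual filter goes, and for whitened data it singles out no direction at all. Second, the first-layer filters of trained networks resemble those found by sparse coding and independent component analysis (ICA) [7, 8], which rely on higher-order statistics. Why end-to-end training produces such filters is regarded as a key open question [6]. We show that the two matters are connected: fitting random labels with a convolutional network is itself an ICA algorithm.

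Our contributions are the following:

- We identify what the filters learn for a general patch distribution. They follow a deterministic flow in which the labels do not appear (Theorem 1).
- We prove that, in an ICA model, plain gradient descent on random labels recovers all the independent components from a random initialization, with polynomially many patches and steps (Theorem 2).
- We prove two transfer results for frozen filters. Pre-training does not slow down the fitting of fresh random labels (Corollary 1), and on real labels it can give a gain that covariance matching cannot reproduce (Theorem 3).

We write $\sigma(z)=\max(z,0)$, $\sigma'(z)=1\{z>0\}$, and $|\cdot|$ for the Euclidean norm. The positive constants $c,C$ may change between occurrences. They depend only on the bound $K$ of Section 2.1 or, in the ICA model, on the law of one source.

### 1.1 Motivating example

Take $n$ images with $P$ independent patches $x_{ip}$ each, and balanced random labels $y_i=\pm1$. Start with a filter $w$ and a zero head. The first gradient step makes the head weight at position $p$ proportional to
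$$N_p(w)=n^{-1/2}\sum_i y_i\,\sigma(\langle w,x_{ip}\rangle).$$
The second step moves $w$ along the gradient of $P^{-1}\sum_pN_p(w)^2$. Each $N_p$ is noise with mean zero, but its square has mean
$$V(w):=\operatorname{Var}\,\sigma(\langle w,x\rangle).$$
A fully connected layer has $P=1$, and its single term stays random however large $n$ is. A convolutional layer averages many terms and therefore sees $V$.

If the patches are symmetric with identity covariance, then for unit vectors $u$
$$V(u)=\tfrac12-\tfrac14\big(\mathbb E|\langle u,x\rangle|\big)^2. \tag{1}$$
Increasing $V$ thus makes the response sparser. For Laplace sources, $V=3/8$ on an independent component, while $V\approx\frac12-\frac1{2\pi}\approx0.341$ in a typical direction of a high-dimensional space.

This two-step calculation leaves two difficulties. The head remembers all earlier positions of the filter, so later steps do not follow the gradient of $V$. Also, the training time grows with the dimension, so a Grönwall comparison with a limiting equation would require exponentially many patches.

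### 1.2 Related work

Beyond [1], Chowers and Weiss [5] derived the energy profile of the filters of a linear convolutional network, for real or random labels. Both results concern second-order statistics. Yu and Guth [4] study transfer between memorization tasks experimentally.

Ricci, Bardone and Goldt [6] propose ICA as a model of first-layer learning and analyze algorithms that optimize an explicit ICA contrast. Nonlinear Hebbian rules also perform ICA [11, 12]. Bai, Jiang and Sun [9] prove that subgradient descent on the $\ell_1$ objective in (1) recovers orthogonal dictionaries with Bernoulli–Gaussian sources, using a partition of the sphere from [10]. Our Claim 3 adapts their landscape analysis. In these works the unsupervised objective or rule is supplied by hand. Classifiers can also learn non-Gaussian structure when the label controls the input distribution [13, 14], whereas our labels are independent of the inputs. To our knowledge, recovery of independent components from random labels has not been proved before.

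Several ideas we use have precedents. Neurons decouple at small initialization [15], many random heads can average to deterministic feature dynamics [19], and normalized margins are monotone in homogeneous networks [16]. Our lower bound is in the spirit of Yehudai and Shamir [17].

## 2 Alignment between filters and independent components

### 2.1 Preliminaries

**Data.** An image $X=(x_1,\dots,x_P)$ consists of $P$ patches in $\mathbb R^d$, $d\ge2$, each with the same centered law $\mathcal D$. For every unit vector $u$, we assume that $\langle u,x\rangle$ has second moment at most $1$, fourth moment at most $K$, and a density bounded by $K$. Patches may overlap: we require only that the positions split into $\chi$ groups, within each of which the patches are independent.

We draw $n$ independent images, with $n$ even. A uniformly random half receives the label $+1$ and the rest $-1$, as when the labels of a balanced dataset are shuffled. Appendix C ends with a version for i.i.d. labels.

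**Training.** The network has $m$ filters $W=(w_1,\dots,w_m)$ and a dense linear head:
$$f(X)=\sqrt{n/P}\,\sum_{j=1}^m\sum_{p=1}^Pa_{jp}\,\sigma(\langle w_j,x_p\rangle).$$
The prefactor only fixes units, since it can be absorbed into the hyperparameters. All parameters are trained by gradient descent with one step size $\eta$ on
$$\frac1n\sum_i\log\big(1+e^{-y_if(X_i)}\big)+\frac\lambda2\big(|a|^2+|W|^2\big),\qquad 0\le\lambda\le1 .$$
At initialization, $w_j^0$ is uniform on the sphere of radius $\alpha\in(0,1]$ and $a_j^0\sim\mathcal N(0,\alpha^2I_P/P)$, all independently.

**Definition 1 (Admissible run).** Let $T\ge1$ and $\epsilon,\delta\in(0,1)$, and put $Z=dm\chi T/(\epsilon\delta)$. A run of $\lfloor T/\eta\rfloor$ steps is *$(T,\epsilon,\delta)$-admissible* if $\eta\le(nZ)^{-C_0}$ and one of the following holds:

- **(a) Small initialization:** $P\ge(Z\log 2n)^{C_0}$ and $\alpha\le e^{-4T}(nZ)^{-C_0}$.
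- **(b) Over-parameterization:** $P\ge(nZ)^{C_0}$.

Here $C_0$ is a sufficiently large constant depending only on $K$.

Regime (a) describes the early phase of training and allows far more images than parameters. Regime (b) also covers the phase in which the labels are memorized.

### 2.2 A label-free flow for general inputs

Define
$$G(w,v)=\operatorname{Cov}\big(\sigma'(\langle w,x\rangle)\,x,\ \sigma(\langle v,x\rangle)\big)\in\mathbb R^d .$$
Note that $G(w,w)=\frac12\nabla V(w)$.

**Definition 2 (Trajectory).** A Lipschitz curve $w:[0,S]\to\mathbb R^d\setminus\{0\}$ is an *$\epsilon$-trajectory* if
$$\dot w(s)=\int_0^sG\big(w(s),w(s')\big)\,ds'+|w(s)|\,\xi(s),\qquad\int_0^S|\xi(s)|\,ds\le\epsilon. \tag{2}$$

For $\xi=0$, the filter moves so as to correlate its response with its own past responses. The equation involves neither the labels, the sample, nor the other filters.

**Theorem 1.** *Consider a $(T,\epsilon,\delta)$-admissible run with $\epsilon\le c/m$. With probability at least $1-\delta$, there are times $0=s_0<s_1<\cdots$, one for each step $t$, with the following properties.*

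1. *For every $j$, the piecewise linear curve with $w_j(s_t)=(1-\eta\lambda)^{-t}w_j^t$ is an $\epsilon$-trajectory.*
2. *$s_t\ge c\min\{\eta t,\ \lambda\eta t+\log(1/\alpha)\}-\log(Cm)$.*
3. *In regime (b), the training error is zero whenever $s_t\ge1$. If also $\lambda=0$ and $\alpha^2\le1/m$, then for every $\zeta\in(0,\frac12]$ the loss is at most $\zeta$ whenever $\eta t\ge\zeta^{-C}\log(2/\alpha)$.*

The proof, in Appendices A–C, averages over positions and uses convexity of the loss to keep the residual close to a multiple of the label vector.

The next statement describes where the flow goes. We write $u=w/|w|$, and $\operatorname{grad}$ for the gradient on the unit sphere.

**Proposition 1.** *Every $\epsilon$-trajectory with $\epsilon\le c$ satisfies*
$$\sqrt{V(u(s))}\ge\sqrt{V(u(0))}-\epsilon\quad\text{for all }s,\qquad\int_0^S|\operatorname{grad}V(u(s))|^2\,ds\le C .$$

The proof is in Appendix B. The constants do not depend on $d$ or $S$, so on a long trajectory the filter is nearly stationary for $V$ most of the time.

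For Gaussian patches with covariance $\Sigma_x$ we have $V(u)=(\frac12-\frac1{2\pi})u^T\Sigma_xu$, whose critical points are the principal axes. In our setting, the alignment found in [1] therefore holds for individual filters in a single run.

### 2.3 Convergence to independent components

**Definition 3 (ICA model).** Let $q_1,\dots,q_d$ be an orthonormal basis. Let $\tau>0$ be a non-constant random variable with $\mathbb E\tau=1$, $\mathbb E\tau^2<\infty$ and $\mathbb E\tau^{-1/2}<\infty$. A patch is
$$x=\sum_k\sqrt{\tau_k}\,g_k\,q_k,$$
where the $\tau_k$ are copies of $\tau$, the $g_k$ are standard Gaussians, and all are independent.

The sources $\sqrt{\tau_k}g_k$ are Gaussian scale mixtures [18]. Examples are the Laplace and logistic laws and Student laws with more than four degrees of freedom. Jensen's inequality gives the assumptions of Section 2.1 with $K=\max(3\mathbb E\tau^2,\mathbb E\tau^{-1/2})$. The covariance of $x$ is the identity, so it carries no information about the basis.

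**Theorem 2.** *Assume the ICA model and let $\zeta,\delta\in(0,\frac12)$. There are $T_0$ and $1/\epsilon$, polynomial in $d,m,1/\zeta,1/\delta$, such that every $(T,\epsilon,\delta)$-admissible run has the following property with probability at least $1-2\delta$. Let $q_j^\star$ be the element of $\{\pm q_1,\dots,\pm q_d\}$ nearest to $w_j^0$. Then*
$$\left|\frac{w_j^t}{|w_j^t|}-q_j^\star\right|\le\zeta\qquad\text{for all }j$$
*at every step with $T_0\le\eta t\le T$ and $\lambda\eta t+\log(1/\alpha)\ge T_0$.*

*If $m\ge2d\log(2d/\delta)$, then with probability at least $1-\delta$ all $2d$ signed components occur among the $q_j^\star$.*

The proof, in Appendix D, rests on a reflection inequality. It shows that the memory in (2) can shrink the lead of the largest coordinate by at most a constant factor, uniformly in time and dimension. This keeps the filter away from every saddle point.

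Three cases are worth stating. Each takes polynomially many steps, and we suppress the dependence on $\zeta$ and $\delta$.

- **Any number of images.** With $\lambda=0$ and $T=2T_0$ in regime (a), $P=\operatorname{poly}(d,m,\log n)$ patches suffice.
- **Initialization of order one.** With $\alpha=1$, $\lambda>0$ and $T=2T_0/\lambda$ in regime (b), $P=\operatorname{poly}(n,d,m,1/\lambda)$ suffices. The network fits every label and recovers the components.
- **Training to small loss.** With $\lambda=0$ and $\alpha=e^{-T_0}$ in regime (b), the filters stay at the components while the loss is driven below $\zeta$.

## 3 Positive transfer

### 3.1 Random labels downstream

Following [1], rescale the pre-trained layer to a fixed norm, say $|W|=1$. Freeze it, and train a new head from zero by gradient flow on fresh images with fresh balanced random labels. As the number of downstream patches grows, the law of large numbers and (A1) below show that all margins approach the solution of
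$$\dot h=\frac{\bar V(W)}{1+e^h},\qquad \bar V(W):=\frac{\sum_jV(w_j)}{|W|^2}.$$
In this limit, the time needed to reach any given loss is inversely proportional to $\bar V(W)$.

**Corollary 1.** *On the event of Theorem 1, $\bar V(W^t)^{1/2}\ge\bar V(W^0)^{1/2}-m\epsilon$ at every step.*

Up to this error, pre-training never hurts, whatever the patch distribution. For Laplace sources and large $d$, Theorem 2 raises the speed from about $0.341$ to about $0.375$.

### 3.2 Real labels downstream

Assume the ICA model with independent patches. The law of a trained filter is then invariant under signed permutations of the $q_k$, so the covariance of the normalized filters is a multiple of the identity. Sampling Gaussian filters with the learned covariance, as in [1], yields uniformly random directions.

We compare the two kinds of filters on the task of predicting the magnitude of one source. Freeze unit filters $u_1,\dots,u_m$ and run gradient flow from $a(0)=0$ on
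$$\mathcal R(a)=\mathbb E\Big(\sum_ja_j\sigma(\langle u_j,x\rangle)-|\langle q_1,x\rangle|\Big)^2 .$$

**Theorem 3.**

1. *For normalized filters satisfying both conclusions of Theorem 2, $\mathcal R(a(t))\le4\zeta^2+1/t$.*
2. *For every integer $r\ge1$ there are $c_r,C_r>0$, independent of $d$, such that the following holds for $m\le d^r$ covariance-matched filters. With probability at least $1-C_r/d$, we have $\mathcal R(a(t))\ge c_r$ for all $t\le d^r$.*

Both transfer results are proved in Appendix E.

## 4 Concluding remarks

For a convolutional layer with a linear head, the question of [1] has an explicit answer. The filters seek directions of maximal response variance. These are principal components for Gaussian patches and independent components in the ICA model.

The results have limits. The polynomial bounds are large and unoptimized, and we make no empirical claim about images of CIFAR size. Regime (a) needs an exponentially small initialization, and regime (b) needs many more patches than images. Theorem 2 controls the directions of the filters, whose norms may be very unequal. The transfer results concern frozen filters. Deeper networks, and late training when $n$ is comparable to $P$, remain open.

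## Broader Impact

This work is theoretical. It suggests caution when random-label training is used as a control in which no features are supposed to be learned.

## Appendix A. Averaging over positions

Condition on the labels and put $\hat y=y/\sqrt n$, a unit vector with zero sum. For $z\in\mathbb R^n$ define
$$b_p(w;z)=\sum_iz_i\,\sigma'(\langle w,x_{ip}\rangle)\,x_{ip}.$$
Let $B(w;z)$ be the $P\times d$ matrix with rows $b_p(w;z)^T/\sqrt P$, and let $B(w)=B(w;\hat y)$.

Let $\Gamma(w,v)$ be the cross-covariance matrix of $\sigma'(\langle w,x\rangle)x$ and $\sigma'(\langle v,x\rangle)x$. Then $\|\Gamma\|\le1$ and $\Gamma(w,v)v=G(w,v)$. Since the images are independent and $\mathbb Eb_p(v;\hat y)=0$,
$$\mathbb E\,B(w;z)^TB(v)=\langle z,\hat y\rangle\,\Gamma(w,v). \tag{A1}$$

Put $D=d\log(nP)$, $M=\sqrt{3nd/\delta}$ and $\epsilon_0=C(m/\delta)d^2D^{3/2}\sqrt{\chi/P}$. In regime (a), let $\mathcal Z=\{\hat y\}$ and $\epsilon_1=\epsilon_0$. In regime (b), let $\mathcal Z$ be the unit ball of $\mathbb R^n$ and $\epsilon_1=n\epsilon_0$.

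**Claim 1.** *With probability at least $1-\delta$, for all nonzero $w,v$, all $j$ and all $z\in\mathcal Z$,*
$$\|B(w;z)^TB(v)-\langle z,\hat y\rangle\Gamma(w,v)\|\le\epsilon_1,\qquad|B(w;z)^Ta_j^0|\le\epsilon_1\alpha. \tag{A2}$$
*Moreover $|a_j^0|\le2\alpha$, $\|B(w)\|\le2$, and $\|B(w;z)\|\le M|z|$ for all $z\in\mathbb R^n$.*

*Proof.* By Sauer's lemma, $w$ induces at most $(nP+1)^d$ activation patterns on the sample. We combine symmetrization with the sub-Gaussian maximal inequality: for a finite set $\mathcal A$ of vectors and a Rademacher vector $\varepsilon$,
$$\Big(\mathbb E\max_{a\in\mathcal A}|\langle\varepsilon,a\rangle|^4\Big)^{1/4}\le C\sqrt{\log(2|\mathcal A|)}\,\max_{a\in\mathcal A}|a| .$$
Applied to the centered sum over images, this gives for each coordinate $k$
$$\mathbb E\sup_wb_{p,k}(w;\hat y)^4\le CD^2\,\mathbb E\Big(\sum_i\hat y_i^2x_{ip,k}^2\Big)^2\le CD^2 .$$
The same bound is immediate if $\hat y$ is replaced by a standard basis vector.

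Let $z$ be $\hat y$ or a standard basis vector. Apply the same two tools to the sum over a group of $P'$ independent positions. With Cauchy–Schwarz we get
$$\mathbb E\sup_{w,v}\Big|\sum_p\Big(b_{p,k}(w;z)\,b_{p,l}(v;\hat y)-\langle z,\hat y\rangle\Gamma_{kl}(w,v)\Big)\Big|\le CD^{3/2}\sqrt{P'} .$$
The argument also applies with $b_{p,l}(v;\hat y)$ replaced by the independent standard Gaussian $\sqrt Pa^0_{jp}/\alpha$, in which case the mean is zero.

Sum over the groups using $\sum\sqrt{P'}\le\sqrt{\chi P}$, then over entries and filters, and in regime (b) over the $n$ basis vectors. Markov's inequality and linearity in $z$ give (A2) with probability at least $1-\delta/3$. In particular $\|B(w)\|^2\le1+\epsilon_1\le4$.

Finally, $\|B(w;z)\|^2\le|z|^2P^{-1}\sum_{i,p}|x_{ip}|^2$, and the factor multiplying $|z|^2$ has mean at most $nd$. Markov's inequality for this factor and Chebyshev's inequality for $|a_j^0|^2$ finish the proof. ∎

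## Appendix B. Proof of Proposition 1

Let $\mu(w)=\mathbb E\sigma(\langle w,x\rangle)$ and $\phi(w)=\sigma(\langle w,\cdot\rangle)-\mu(w)\in L^2(\mathcal D)$. The map $\phi$ is positively homogeneous and 1-Lipschitz. Its derivative $\phi'(w)$ sends $h$ to the centered version of $\sigma'(\langle w,x\rangle)\langle h,x\rangle$. Thus $V(w)=\|\phi(w)\|^2$ and $G(w,v)=\phi'(w)^*\phi(v)$.

For unit $u,u'$ and any $t>0$, the signs of $\langle u,x\rangle$ and $\langle u',x\rangle$ differ with probability at most $2Kt+|u-u'|^2/t^2$. Taking $t=|u-u'|^{2/3}$ and using the fourth moment gives
$$\|\phi'(u)-\phi'(u')\|\le C|u-u'|^{1/6}. \tag{B1}$$
In particular $\phi$ is $C^1$ away from zero.

The density bound gives $\mu(u)=\frac12\mathbb E|\langle u,x\rangle|\ge c$. By Cauchy–Schwarz, $\mathbb P(\langle u,x\rangle<0)\ge\mu(u)^2$. Hence $V(u)\ge\mu(u)^4\ge c$.

Along a trajectory, let $\Pi$ be the projection onto $u^\perp$ and define
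$$A(s)=\int_0^s\phi(w(s'))\,ds',\quad\hat A=\frac A{\|A\|},\quad\beta=\frac{\|A\|}{|w|},\quad R=\langle\hat A,\phi(u)\rangle,\quad\nu=\Pi\phi'(u)^*\hat A .$$
We measure how far the filter is from its own past by
$$\Theta(s)=\int_0^s\frac{|w(s')|}{|w(s)|}\,|u(s)-u(s')|^2\,ds' .$$

**Claim 2.** *Every $\epsilon$-trajectory with $\epsilon\le c$ satisfies:*

1. *$c\le\sqrt{V(u(0))}-\epsilon\le R\le\sqrt{V(u)}\le1$.*
2. *$\beta\le2$, and $\beta\ge c$ for $s\ge1$.*
3. *For $s'\le s$, $\ c(s-s'-1)_+-\epsilon\le\log\frac{|w(s)|}{|w(s')|}\le2(s-s')+\epsilon$.*
4. *For almost every $s\ge1$, $\ \dot R\ge c|\operatorname{grad}V(u)|^2+c(V(u)-R^2)-|\xi|$.*
5. *$\int_0^S\Theta\le C$.*

*Proof.* Equation (2) reads $\dot w=\phi'(w)^*A+|w|\xi$. Using $\phi'(u)u=\phi(u)$, we obtain, wherever $A\ne0$,
$$\tfrac d{ds}\log|w|=\beta R+\langle u,\xi\rangle,\qquad\dot u=\beta\nu+\Pi\xi,\qquad\dot\beta=R(1-\beta^2)-\beta\langle u,\xi\rangle,$$
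$$\dot R=\beta^{-1}\big(V(u)-R^2\big)+\beta|\nu|^2+\langle\nu,\xi\rangle. \tag{B2}$$

(1) We have $R^2\le V(u)$ and $|\nu|\le1$, so $\dot R\ge-|\xi|$. Also $R\to\sqrt{V(u(0))}$ as $s\downarrow0$. Since $\frac d{ds}\|A\|=|w|R>0$, the function $A$ never returns to zero.

(2) Where $\beta\ge1$ we have $\frac d{ds}\log\beta\le|\xi|$, so $\beta\le e^\epsilon$. Where $\beta\le\frac12$ we have $\dot\beta\ge\frac34R-|\xi|$, so $\beta(s)\ge\min(\frac12,cs)-\epsilon$.

(3) Integrate the equation for $\log|w|$.

(4) We have $\operatorname{grad}V=2R\nu+2\Pi\phi'(u)^*(\phi(u)-R\hat A)$ and $\|\phi(u)-R\hat A\|^2=V-R^2$. Hence $|\operatorname{grad}V|^2\le8|\nu|^2+8(V-R^2)$. Combine this with (B2) and part 2.

(5) Integrating (B2) gives $\int_0^S\beta|\nu|^2\le2$. By Cauchy–Schwarz,
$$|u(s)-u(s')|^2\le C(1+s-s')\int_{s'}^s\big(\beta|\nu|^2+|\xi|\big).$$
By part 3, $|w(s')|/|w(s)|\le Ce^{-c(s-s')}$. Fubini's theorem gives the bound. ∎

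Proposition 1 follows from part 1, the integral of part 4, and the bound $|\operatorname{grad}V|\le2$ for $s\le1$.

## Appendix C. Proof of Theorem 1

We work on the event of Claim 1. Let $F=(f(X_i))_i/\sqrt n$, so that
$$\langle z,F\rangle=\sum_j\langle a_j,B(w_j;z)w_j\rangle\qquad\text{for all }z\in\mathbb R^n .$$
The loss $L(F)=\frac1n\sum_i\log(1+e^{-\sqrt ny_iF_i})$ is convex with a $\frac14$-Lipschitz gradient. The residual $r=-\nabla L(F)$ has $|r|\le1$, and
$$-\nabla L(h\hat y)=\rho(h)\hat y,\qquad\rho(h)=1/(1+e^h).$$
With $\kappa=1-\eta\lambda\in[\frac12,1]$, gradient descent is
$$a_j^{t+1}=\kappa a_j^t+\eta B(w_j^t;r_t)w_j^t,\qquad w_j^{t+1}=\kappa w_j^t+\eta B(w_j^t;r_t)^Ta_j^t .$$

Convexity gives $\langle r,F\rangle\le L(0)\le1$. Hence $\theta=(a,W)$ obeys $|\theta^{t+1}|^2\le(1+\eta^2M^2)|\theta^t|^2+4\eta$. Since $\eta M^2T\le1$, throughout the run
$$|W^t|^2\le C(m+T). \tag{C1}$$

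**Step 1: splitting the residual.** We define $a_j^t=\bar a_j^t+\check a_j^t$ recursively, starting from $\check a^0=0$. Let $\bar F_t$ and $\check F_t$ be the contributions of the two parts to $F_t$, and put
$$h_t=\langle\hat y,\bar F_t\rangle,\quad F_t^\perp=\bar F_t-h_t\hat y,\quad\rho_t=\rho(h_t),\quad\check r_t=r_t-\rho_t\hat y,$$
$$\bar a_j^{t+1}=\kappa\bar a_j^t+\eta\rho_tB(w_j^t)w_j^t,\qquad\check a_j^{t+1}=\kappa\check a_j^t+\eta B(w_j^t;\check r_t)w_j^t .$$

Co-coercivity of the gradient of a smooth convex function gives $\langle\check r_t,F_t-h_t\hat y\rangle\le-4|\check r_t|^2$. Since $F_t-h_t\hat y=F_t^\perp+\check F_t$, it follows that
$$\langle\check r_t,\check F_t\rangle\le-3|\check r_t|^2+\tfrac14|F_t^\perp|^2 .$$
By (C1), $\eta M^2|W^t|^2\le1$. Therefore
$$|\check a^{t+1}|^2\le|\check a^t|^2+2\kappa\eta\langle\check r_t,\check F_t\rangle+\eta|\check r_t|^2\le|\check a^t|^2-2\eta|\check r_t|^2+\tfrac\eta2|F_t^\perp|^2 .$$
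Summing and applying Cauchy–Schwarz gives
$$\sum_{l\le t}\eta|\check r_l|\le T\max_{l\le t}|F_l^\perp|. \tag{C2}$$

**Step 2: the trajectories.** Let $\Delta_t=s_{t+1}-s_t=\eta\rho_t/\kappa\le2\eta$ and $\tilde w_j^t=\kappa^{-t}w_j^t$. Assume inductively that all the curves are $\epsilon$-trajectories on $[0,s_t]$, which is trivial for $t=0$. We drop the index $j$.

By Claim 2(3), $|\tilde w^k|\le2|\tilde w^l|$ for $k\le l\le t$. Unrolling the recursions gives, for $l\le t$,
$$\kappa^{-l}\bar a^l=a^0+\sum_{k<l}\Delta_kB(\tilde w^k)\tilde w^k,\qquad|\bar a^l|\le CT|w^l|,\qquad|\check a^l|\le CM|w^l|\sum_{k<l}\eta|\check r_k| .$$
Put $\mathcal G_l=\sum_{k<l}\Delta_kG(\tilde w^l,\tilde w^k)$. By (A2), for $z\in\mathcal Z$,
$$\big|\kappa^{-l}B(w^l;z)^T\bar a^l-\langle z,\hat y\rangle\mathcal G_l\big|\le C\epsilon_1T|\tilde w^l|. \tag{C3}$$

We now bound the right side of (C2).

- In regime (a), Claim 2(3) and $s_l\le2T$ give $|F_l^\perp|\le|\bar F_l|\le CMT|W^l|^2\le CMTm\alpha^2e^{8T}$.
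- In regime (b), applying (C3) to unit vectors $z\perp\hat y$ gives $|F_l^\perp|\le C\epsilon_1T|W^l|^2\le C\epsilon_1T(m+T)$.

In both cases $\sum_{l\le t}\eta|\check r_l|\le\epsilon_2$, where $\epsilon_2$ does not depend on $t$. By the choice of $C_0$, it can be made smaller than any fixed negative power of $nZ$. In particular $|a^l|\le CT|w^l|$.

In the filter update, write
$$B(w^l;r_l)^Ta^l=\rho_lB(w^l)^T\bar a^l+\rho_lB(w^l)^T\check a^l+B(w^l;\check r_l)^Ta^l .$$
The bounds above give, for $l\le t$,
$$|\tilde w^{l+1}-\tilde w^l-\Delta_l\mathcal G_l|\le C\eta\big(\epsilon_1T+M\epsilon_2+MT|\check r_l|\big)|\tilde w^l| .$$
Also $|\tilde w^{l+1}-\tilde w^l|\le\epsilon_3|\tilde w^l|$ with $\epsilon_3=C\eta MT\le\frac12$, so the curve avoids zero. By (B1) and the Lipschitz property of $\phi$, for $s\in[s_l,s_{l+1}]$,
$$\Big|\int_0^sG(w(s),w(s'))\,ds'-\mathcal G_l\Big|\le CT\epsilon_3^{1/6}|\tilde w^l|. \tag{C4}$$
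Summing over $l\le t$ and using admissibility,
$$\int_0^{s_{t+1}}|\xi|\le C\big(\epsilon_1T^2+MT\epsilon_2+T^2\epsilon_3^{1/6}\big)\le\epsilon .$$
This closes the induction and proves part 1.

**Step 3: the clock.** Take the inner product of (C3), for $z=\hat y$, and of (C4) with $\tilde w_j^t$. Since $\langle w,\phi'(w)^*A\rangle=|w|^2\beta R$, we get
$$h_t=\sum_j|w_j^t|^2\big(\beta_j(s_t)R_j(s_t)+O(\epsilon)\big).$$
Hence $h_t\le3|W^t|^2$ always, and $h_t\ge c|W^t|^2$ when $s_t\ge1$.

By Claim 2(3), for $l\le t$ we have $h_l\le Cm\alpha^2\exp(4s_t-2\lambda\eta l)$. If this bound is at most $1$ at $l=\lfloor t/2\rfloor$, then $\rho_l\ge\rho(1)$ for $\lfloor t/2\rfloor\le l\le t$, and $s_t\ge c\eta t$. Otherwise $4s_t\ge\lambda\eta t+\log(1/\alpha)-\log(Cm)$. This proves part 2.

**Step 4: memorization.** In regime (b),
$$|y_if(X_i)-h_t|\le\sqrt n\,\big(|F_t^\perp|+|\check F_t|\big)\le C\sqrt n\,(\epsilon_1T+M^2\epsilon_2)\,|W^t|^2 .$$
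So all margins are at least $c|W^t|^2>0$ when $s_t\ge1$.

Now let $\lambda=0$, $\alpha^2\le1/m$, and $\Lambda=C\log(1/\zeta)$ with $C$ large. If $|W^t|^2>\Lambda$, Claim 2(3) forces $s_t\ge1$, and the loss is at most $e^{-c\Lambda}\le\zeta$. Otherwise $h_l\le12\Lambda$ for all $l\le t$, so $s_t\ge\zeta^C\eta t$. Together with $c\alpha^2e^{cs_t}\le|W^t|^2\le\Lambda$, this gives $\eta t<\zeta^{-C}\log(2/\alpha)$ for a larger $C$. This proves part 3. ∎

**I.i.d. labels.** Suppose only that each class contains at least $n/4$ images, and add an output bias that is kept at its loss-minimizing value. Let $\hat y$ be the centered and normalized label vector. Minimizing over the bias preserves the convexity and smoothness of $L$.

The residual at $h\hat y$ is constant on each class and sums to zero, so it equals $\rho(h)\hat y$ for some $\rho(h)\in(0,1]$. For $h\le1$ one class has margin at most $2$, so $\rho(h)\ge c$. Appendix A and Steps 1–3 use nothing else. Hence parts 1 and 2 of Theorem 1, and with them Theorem 2, hold in this setting too.

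## Appendix D. Proof of Theorem 2

Use coordinates in which the components are $\pm e_k$ and the one nearest to the initial filter is $e_1$. Put
$$\operatorname{gap}(u)=u_1-\max_{k\ge2}|u_k|=\min_{k\ge2,\ \pm}\langle e_1\pm e_k,u\rangle .$$
Write $\langle u,v\rangle_\tau=\sum_k\tau_ku_kv_k$, with norm $|\cdot|_\tau$. On the unit sphere $V=\frac12-\mu^2$ and $\mu(u)=\mathbb E|u|_\tau/\sqrt{2\pi}$. Thus $\partial_k\mu(u)=b_ku_k$, where
$$b_k=\mathbb E\big[\tau_k/|u|_\tau\big]/\sqrt{2\pi}.$$
These numbers are finite because $1/|u|_\tau\le\sum_lu_l^2\tau_l^{-1/2}$.

### D.1 The landscape

**Claim 3.** *Let $u$ be a unit vector with $\gamma=\operatorname{gap}(u)\ge0$. Then $b_1\le b_k$ for all $k$, $b_1\le\mu(u)$, and*
$$|\operatorname{grad}V(u)|\ge\frac{c\gamma}d|u-e_1|,\qquad\frac{c\gamma}d|u-e_1|^2\le V(e_1)-V(u)\le C|u-e_1|^2 .$$

*Proof.* Fix $k\ge2$. Let $\omega=|u|_\tau$, let $\omega'$ be the same quantity with $\tau_1$ and $\tau_k$ exchanged, and put $\Omega=\omega\omega'(\omega+\omega')$. Averaging over the exchange gives
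$$b_k-b_1=\frac{u_1^2-u_k^2}{2\sqrt{2\pi}}\ \mathbb E\frac{(\tau_1-\tau_k)^2}\Omega .$$
Since $\Omega\le2\big(\frac{\omega^2+\omega'^2}2\big)^{3/2}$, we have $\mathbb E\Omega^{2/3}\le2^{2/3}$. By Hölder's inequality, the last expectation is at least $\frac12(\mathbb E|\tau_1-\tau_2|^{4/5})^{5/2}$. This is positive because $\tau$ is not constant.

So $b_k-b_1\ge c\,u_1\gamma$. As $\mu(u)=\sum_kb_ku_k^2$, it follows that $\mu(u)-b_1\ge c\,u_1\gamma(1-u_1^2)$.

For $u\ne e_1$, move $u$ at unit speed along the great circle towards $e_1$. Using $u_1^2\ge1/d$, the derivative of $V$ is
$$\frac{2\mu u_1(\mu-b_1)}{\sqrt{1-u_1^2}}\ge\frac{c\gamma}d\sqrt{1-u_1^2}.$$
This gives the gradient bound. The gap increases along the arc, so integrating gives the lower bound on $V(e_1)-V(u)$.

For the upper bound, take expectations in $|u|_\tau\le(|u|_\tau^2+\tau_1)/(2\sqrt{\tau_1})$. This yields $\mu(u)-\mu(e_1)\le C(1-u_1^2)\le C|u-e_1|^2$. ∎

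### D.2 A reflection inequality

The next claim bounds how strongly a past direction $v$ can pull the current direction $u$ towards a tie between two coordinates.

**Claim 4.** *Let $u,v$ be unit vectors and $e=e_1\pm e_k$ with $k\ge2$. Suppose that $\gamma=\operatorname{gap}(u)=\langle e,u\rangle\in(0,\frac1{2\sqrt d}]$ and $\langle e,v\rangle\ge\gamma$. Then*
$$\langle e,\Pi G(u,v)\rangle\ge-C|u-v|^2\gamma .$$

*Proof.* By a sign change, assume $e=e_1-e_k$. Then $u_k=u_1-\gamma\ge u_1/2$.

*Removing the mean.* Put $H(v)=\mathbb E[\sigma'(\langle u,x\rangle)\langle e,x\rangle\sigma(\langle v,x\rangle)]$. Then
$$\langle e,\Pi G(u,v)\rangle=H(v)-\gamma\,\mathbb E\big[\sigma(\langle u,x\rangle)\sigma(\langle v,x\rangle)\big]+\mu(v)\big(\gamma\mu(u)-b_1u_1+b_ku_k\big).$$
The last term is nonnegative by Claim 3, and the middle expectation is at most $\frac12$. It therefore suffices to show $H(v)\ge\gamma/2-C|u-v|^2\gamma$.

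Write $v=u+h+t_0e$ with $h\perp e$. Then $t_0\ge0$ and $|h|\le|u-v|$. Since $\sigma$ is nondecreasing, $H$ is nondecreasing in the direction $e$, so $H(v)\ge H(u+h)$.

For $t\in[0,\gamma/2]$ define
$$z_t=u-(\tfrac\gamma2-t)e,\qquad\psi(a,b)=\sigma(a+b)1\{a\le0\},\qquad J(t)=\mathbb E\big[\langle e,x\rangle\,\psi(\langle z_t,x\rangle,\langle h,x\rangle)\big].$$
The patches are symmetric and white, so $\mathbb E[x\sigma(\langle w,x\rangle)]=w/2$ for every $w$. Hence
$$H(u+h)=\gamma/2-J(\gamma/2).$$
Exchanging coordinates $1$ and $k$ fixes $z_0$ and $h$ and negates $e$, so $J(0)=0$. It remains to show that $J$ increases at rate at most $C|h|^2$.

*The Gaussian estimate.* Condition on $\tau_1,\dots,\tau_d$, write $\mathbb E_\tau$ and $J_\tau$ for the conditional versions, and abbreviate $z=z_t$. Gaussian integration by parts in the direction $(\tau_lz_l)_l$ gives
$$|z|_\tau^2\,J_\tau'(t)=\mathbb E_\tau\Big[\langle z,x\rangle\langle e,x\rangle^2\psi-2\langle z,e\rangle_\tau\langle e,x\rangle\psi-\langle z,h\rangle_\tau\langle e,x\rangle^2\,\partial_b\psi\Big]. \tag{D1}$$
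This holds for smooth $\psi$. After division by $|z|_\tau^2$ and integration in $t$, it extends to our $\psi$ by mollification, because only $\psi$ and the bounded function $\partial_b\psi$ appear on the right.

Let $\mathcal W=\{\langle z,x\rangle\le0<\langle z+h,x\rangle\}$. Then $0\le\psi\le|\langle h,x\rangle|1_{\mathcal W}$ and $\partial_b\psi=1_{\mathcal W}$. In standard Gaussian coordinates, $\mathcal W$ is a wedge of angle $\vartheta\le\pi|h|_\tau/|z|_\tau$. Polar coordinates in its plane give, for every vector $v'$,
$$\mathbb E_\tau\big[\langle v',x\rangle^21_{\mathcal W}\big]\le\frac\vartheta\pi|v'|_\tau^2\le|v'|_\tau^2\frac{|h|_\tau}{|z|_\tau}.$$
The first term of (D1) is nonpositive. Cauchy–Schwarz on the other two gives
$$J_\tau'(t)\le3\,Q\,|h|_\tau^2,\qquad Q:=\frac{\tau_1+\tau_k}{|z|_\tau^2}.$$

*Averaging over the scales.* It suffices to show $\mathbb E[\tau_lQ]\le C$ for every $l$. Coordinates $1$ and $k$ of $z$ are at least $u_1/2$, so $Q\le4/u_1^2$. This settles the case $u_1\ge\frac12$.

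Otherwise $Y=\sum_{l\ne1,k}u_l^2\tau_l$ has mean at least $\frac12$ and variance at most $u_1^2\mathbb E\tau^2$. Since $|z|_\tau^2\ge Y$,
$$Q\le4(\tau_1+\tau_k)+4u_1^{-2}\,1\{Y<\tfrac14\}.$$
The indicator is nonincreasing in $\tau_l$, so the two have nonpositive covariance. By Chebyshev's inequality,
$$\mathbb E\big[\tau_l1\{Y<\tfrac14\}\big]\le\mathbb P(Y<\tfrac14)\le16u_1^2\,\mathbb E\tau^2 .$$
Thus $\mathbb E[\tau_lQ]\le72\,\mathbb E\tau^2$. ∎

### D.3 Global convergence

**Claim 5.** *Suppose $\operatorname{gap}(u(0))\ge\gamma_0$, where $0<\gamma_0\le\frac1{2\sqrt d}$, and let $\epsilon\le c\gamma_0$. Then every $\epsilon$-trajectory satisfies*
$$|u(s)-e_1|^2\le\frac{Cd}{\gamma_0}\Big(e^{-c(\gamma_0/d)^2s}+\epsilon\Big).$$

*Proof.* Consider the Lipschitz function
$$\gamma(s)=\min\Big\{\gamma_0,\ \min_{s'\le s}\operatorname{gap}(u(s'))\Big\}.$$
Take an interior point $s$ where $\gamma(s)>0$, equation (2) holds, and $\gamma$ is differentiable. If $\operatorname{gap}(u(s))>\gamma(s)$, then $\dot\gamma(s)=0$.

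Otherwise some $e=e_1\pm e_k$ has $\langle e,u(s)\rangle=\gamma(s)$. The nonnegative function $\langle e,u\rangle-\gamma$ vanishes at $s$, so its derivative vanishes there, and
$$\dot\gamma(s)=\langle e,\dot u(s)\rangle=\int_0^s\frac{|w(s')|}{|w(s)|}\big\langle e,\Pi G(u(s),u(s'))\big\rangle\,ds'+\langle e,\Pi\xi\rangle .$$
Claim 4 applies at every $s'\le s$, because $\langle e,u(s')\rangle\ge\gamma(s)$.

In both cases $\dot\gamma\ge-C\Theta\gamma-2|\xi|$. By Claim 2(5), $\gamma(s)\ge e^{-C}\gamma_0-2\epsilon\ge c\gamma_0$ for as long as $\gamma$ is positive, and hence for all $s$.

Now put $\mathcal E=\sqrt{V(e_1)}-R\in[0,1]$. By Claim 3,
$$\mathcal E\le C\big(V(e_1)-V(u)\big)+C\big(V(u)-R^2\big)\le C(d/\gamma_0)^2|\operatorname{grad}V(u)|^2+C\big(V(u)-R^2\big).$$
Claim 2(4) then gives $\dot{\mathcal E}\le-c(\gamma_0/d)^2\mathcal E+|\xi|$ for $s\ge1$. Therefore $\mathcal E(s)\le Ce^{-c(\gamma_0/d)^2s}+\epsilon$.

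Finally, Claim 3 and $R^2\le V(u)$ give $|u-e_1|^2\le C(d/\gamma_0)\,\mathcal E$. ∎

*Proof of Theorem 2.* A uniform unit vector satisfies $\mathbb P(|u_k\pm u_l|<\gamma_0)\le C\sqrt d\,\gamma_0$ for $k\ne l$. Choose
$$\gamma_0=\frac{c\,\delta}{m\,d^{5/2}},\qquad\epsilon=\frac{c\,\zeta^2\gamma_0}d,\qquad T_0=C\Big(\frac d{\gamma_0}\Big)^2\log\frac d{\gamma_0\zeta}.$$
By a union bound, with probability at least $1-\delta$ every filter starts with gap at least $\gamma_0$ relative to its nearest component.

With probability at least $1-\delta$, Theorem 1 shows that all filters are $\epsilon$-trajectories and that $s_t\ge cT_0-\log(Cm)$ at the stated steps. Claim 5 then gives accuracy $\zeta$.

The $q_j^\star$ are independent and uniform on $2d$ points, so some point is missed with probability at most $2de^{-m/(2d)}\le\delta$. ∎

## Appendix E. Proofs of the transfer results

*Proof of Corollary 1.* Put $\Phi(W)=(\phi(w_j))_j$. The stacked curve $W(s)$ satisfies
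$$\dot W=\Phi'(W)^*\int_0^s\Phi(W(s'))\,ds'+|W|\,\Xi,\qquad|\Xi|\le\sum_j|\xi_j| .$$
The map $\Phi$ is positively homogeneous, 1-Lipschitz and $C^1$ along the curve, and $\|\Phi(W/|W|)\|^2=\bar V(W)\ge c$. The proof of Claim 2(1) uses only these properties, so it applies with error $m\epsilon$. ∎

*Proof of Theorem 3.* (1) Let $a^\star$ put weight $1$ on a filter within $\zeta$ of $q_1$ and on a filter within $\zeta$ of $-q_1$. Since $|z|=\sigma(z)+\sigma(-z)$, we have $\mathcal R(a^\star)\le4\zeta^2$. Gradient flow from zero on a convex function satisfies $\mathcal R(a(t))\le\mathcal R(a^\star)+|a^\star|^2/(2t)$, and $|a^\star|^2=2$.

(2) Use coordinates with $q_k=e_k$, so that $x_1$ now denotes the first source, and put $\ell=2r+2$. Restrict the law of $x_1$ to $[-1,1]$, where it has a positive density. In the corresponding $L^2$ space, subtract from $|x_1|$ its projection onto the polynomials of degree less than $\ell$. Normalize the remainder and extend it by zero. This gives a bounded function $\varphi(x_1)$ of unit norm, orthogonal to these polynomials, with
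$$\theta_r:=\mathbb E\big[\varphi(x_1)|x_1|\big]>0 .$$

We claim that for every unit $u$,
$$\big|\mathbb E\,\varphi(x_1)\sigma(\langle u,x\rangle)\big|\le C_r|u|_\infty^\ell. \tag{E1}$$
This is trivial if $|u|_\infty\ge\frac12$. Otherwise $Y=\sum_{l\ge2}u_l^2\tau_l$ has mean at least $\frac34$. Chernoff's bound, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives $\mathbb P(Y<\frac14)\le e^{-c/|u|_\infty^2}$.

Given $Y$, the expectation in (E1) equals $\mathbb E[\varphi(x_1)\sigma_Y(u_1x_1)]$, where $\sigma_Y$ is $\sigma$ convolved with $\mathcal N(0,Y)$. It is at most $1$ in absolute value, since $\sigma_Y$ is 1-Lipschitz and $\mathbb E\varphi=0$. If $Y\ge\frac14$, the $\ell$-th derivative of $\sigma_Y$ is bounded by $C_r$, so Taylor's theorem and orthogonality bound the expectation by $C_r|u_1|^\ell$. This proves (E1).

Let $v_j=\mathbb E_x[\varphi(x_1)\sigma(\langle u_j,x\rangle)]$. A uniform unit vector has $\mathbb E|u|_\infty^{2\ell}\le d\,\mathbb Eu_1^{2\ell}\le C_rd^{1-\ell}$, so $d^r\,\mathbb E|v|^2\le C_r/d$. By Markov's inequality, $d^{r/2}|v|\le\theta_r/2$ with probability at least $1-C_r/d$.

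Along the gradient flow, $|a(t)|^2\le t\int_0^t|\dot a|^2\le t\,\mathcal R(0)=t$. Pairing the prediction error with $\varphi$ gives, for all $t\le d^r$,
$$\sqrt{\mathcal R(a(t))}\ge\theta_r-|a(t)|\,|v|\ge\theta_r/2 .$$
This proves part 2 with $c_r=\theta_r^2/4$. ∎
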